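\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Finite Connectivity Attractor Neural Networks\\ in Finite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider attractor neural networks in which the neurons form a Poisson process in $D$-dimensional space, and each has on average $c$ symmetric connections of finite range. For $D=2$ we prove that a Hebbian or clipped Hebbian network storing three or more random patterns recalls none of them. At every positive temperature, connectivity and range, the equilibrium overlaps vanish in the thermodynamic limit under all boundary conditions. Two patterns can be recalled for suitable parameters. For $D\geq3$ and Hebbian synapses we prove that $p=\alpha c$ patterns are recalled at any temperature $\sqrt\alpha<T<1$, provided that first $c$ and then the number of neurons within range are chosen large but finite. The overlap is then close to its replica symmetric value. For $\alpha>1$ and fixed $T>0$ it is $O(c^{-1/8})$ in the same regime. The asymptotic equilibrium storage capacity for $D\geq 3$ is therefore one pattern per connection.
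\end{abstract}

\section{Introduction}

The statistical mechanics of associative memory, from the work of Hopfield \cite{Ho} and of Amit, Gutfreund and Sompolinsky \cite{AGS} to the recent rigorous calculation of the free energy \cite{Ali}, is mostly a theory of networks without geometry. Real neurons have finitely many synapses, and make most of them with nearby cells. The first of these two facts has been built into the theory in stages. Extremely diluted networks were analyzed in \cite{DGZ} for asymmetric synapses and in \cite{WS} for symmetric ones; for rigorous stability bounds at diverging connectivity see \cite{BG,LV}. Wemmenhove and Coolen \cite{WC} gave the replica symmetric (RS) solution for a finite average number $c$ of bonds per neuron, and found recall of $p=\alpha c$ patterns already for small $c$. They presented random dilution as a substitute for models with restricted range in $D$ dimensions, which have no transition for $D=1$ and cannot be solved for $D>1$. Whether the substitute gives the right answer is far less well understood. Spatial structure has been studied in mean-field settings \cite{SC,RT}, and the undiluted Kac--Hopfield model has been treated rigorously in the limit of infinite range and in one dimension \cite{BGP}. At finite range there is reason for doubt. The patterns which are not being recalled act as a random field on the choice between memories, and random fields can break up an ordered state into domains \cite{IM}.

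In this paper we place the networks of \cite{WC} in $D$-dimensional space, with randomly scattered neurons and bonds of finite range, and show that the answer depends on $D$. In the plane, at positive temperature, Hebbian and clipped Hebbian networks can recall at most two patterns, however large the connectivity and the range. For $D\geq3$ the Hebbian network has a recall phase at every load $\alpha<1$, for $\sqrt\alpha<T<1$ and sufficiently large finite connectivity and range. The value $\alpha=1$ is sharp as $c\to\infty$. No replica ansatz is assumed.

Our arguments start from the theory of the random field Ising model. For $D=2$ we use the competition between bulk fluctuations and boundary terms of Aizenman and Wehr \cite{AW}, with a statement uniform in the boundary condition as in \cite{DHP}. Those results concern an observable to which a random field is coupled. Here the disorder is discrete and no field couples to the overlap. We use instead the weak couplings transmitted by rare chains of neurons. For $D\geq3$ we use contours of the kind introduced for Kac ferromagnets \cite{CP,BZ}, together with the transformation of the disorder due to Ding and Zhuang \cite{DZ} and the coarse-graining of \cite{FFS}. The difficulty at $\alpha>0$ is that dilution creates spin-glass interactions, whose energy across a domain wall is not small compared with the surface tension. We remove these interactions near the wall with Guerra's sum rule \cite{Gu,FT}, and show that they can be put back at almost no loss once the wall is gone.

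\section{Model Definitions}

\subsection{Network and Order Parameter}

Let $u$ be an even Lipschitz probability density on $\mathbb R^D$, supported in $[-\frac12,\frac12]^D$, and put $w=u*u$. Distances in $\mathbb R^D$ are measured in the maximum norm. The neuron positions $x_i$ form a Poisson process of density $n$. Neuron $i$ has a state $\sigma_i=\pm1$ and an independent, uniformly drawn vector $\bxi_i\in\{-1,1\}^p$ of pattern components. The Hamiltonian is $H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with
\begin{equation}
J_{ij}=\frac{c_{ij}}{c}\,\phi(\bxi_i\cdot\bxi_j),\qquad
c_{ij}\sim{\rm Poisson}\Big(\frac cn\,w(x_i-x_j)\Big).
\end{equation}
The bond numbers $c_{ij}=c_{ji}$ are independent given the positions, and independent of the patterns. A neuron has on average $c$ bonds. We have taken the range as the unit of length, so a long range corresponds to large $n$; multiple bonds are then rare. Hebbian synapses have $\phi(x)=x$, and clipped ones have $\phi(x)=\sqrt p\,\sgn(x)$. We write $\alpha=p/c$, $\beta=1/T$, and $\E$ for disorder averages.

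For a bounded region $\Lambda$, let $\bra\cdot\ket^\tau_\Lambda$ be the Gibbs average when the neurons outside $\Lambda$ are clamped to the configuration $\tau$. This boundary condition plays the role of a cue, and may depend on all of the disorder. With $\Lambda_L=[0,L)^D$ we define the vector of overlaps and the recall order parameter as
\begin{equation}
\mm_\Lambda=\frac1{n|\Lambda|}\sum_{x_i\in\Lambda}\bxi_i\sigma_i,\qquad
\mathfrak m=\limsup_{L\to\infty}\E\max_\tau\bra m^1_{\Lambda_L}\ket^\tau_{\Lambda_L}.
\end{equation}
The thermodynamic limit $L\to\infty$ is always taken at fixed $c$, $p$ and $n$.

\subsection{Statement of Results}

\begin{theorem}\label{t:plane}
Let $D=2$ and $p\geq3$, and let $\phi$ be odd with $\phi(p-2)>0$. Then for all $c>0$, $n>0$ and $T>0$,
\[
\lim_{L\to\infty}\E\max_\tau\bra|\mm_{\Lambda_L}|^2\ket^\tau_{\Lambda_L}=0 .
\]
If instead $p\in\{1,2\}$, $\phi$ is odd and $\frac cp\tanh[\frac\beta c\phi(p)]>1$, then $\mathfrak m>0$ for all sufficiently large $n$.
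\end{theorem}

This covers the three synaptic kernels studied in \cite{WC}. The condition for $p\leq2$ is the one found there for the bifurcation of recall states.

For higher dimensions we need the RS equations of \cite{WS}. With $Dz$ the standard Gaussian measure, they read
\begin{equation}\label{e:RS}
m=\int\!Dz\,\tanh[\beta(m+z\sqrt{\alpha q})],\qquad
q=\int\!Dz\,\tanh^2[\beta(m+z\sqrt{\alpha q})].
\end{equation}
For $\sqrt\alpha<T<1$ they have a solution with $m>0$ (see section \ref{s:pot}). Let $\ee_1,\dots,\ee_p$ be the coordinate vectors of $\mathbb R^p$.

\begin{theorem}\label{t:space}
Let $D\geq3$, $\phi(x)=x$ and $0<\sqrt\alpha<T<1$, and let $(m,q)$ solve \eqref{e:RS} with $m>0$. For every $\epsilon>0$ there is $p_0$ such that for $p\geq p_0$, $c=p/\alpha$ and all sufficiently large $n$ (depending on $p$),
\[
\limsup_{L\to\infty}\E\min_\tau\bra|\mm_{\Lambda_L}-m\ee_\mu|\ket^\tau_{\Lambda_L}\leq\epsilon
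\qquad(\mu=1,\dots,p).
\]
In particular $\mathfrak m\geq m-\epsilon$.
\end{theorem}

\begin{theorem}\label{t:over}
Let $D\geq1$, $\phi(x)=x$, $\alpha>1$ and $T>0$. There is a constant $C$ such that $\limsup_{n\to\infty}\mathfrak m\leq Cc^{-1/8}$ for all $p$, where $c=p/\alpha$.
\end{theorem}

Define the asymptotic capacity $\alpha_c$ as the supremum of the loads for which, at some $T>0$, one has $\liminf_{c\to\infty}\liminf_{n\to\infty}\mathfrak m>0$. Theorems \ref{t:space} and \ref{t:over} show that $\alpha_c=1$ for Hebbian networks in $D\geq3$.

\section{Analysis of Planar Networks}

\subsection{Boundary Independence of Pair Correlations}

Assume the hypotheses of the first part of theorem \ref{t:plane}. Tile the plane with square cells $Q$ of side $\ell>4$, and let $Q^\circ$ be the part of $Q$ at distance more than $2$ from its boundary. Write $\omega$ for the whole network, and $\omega_Q$ for the neurons in $Q$ with their patterns and mutual bonds. The $\omega_Q$ are independent and, up to translation, identically distributed. We study observables
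\begin{equation}
O_Q=\sum_{i\neq j;\ x_i,x_j\in Q^\circ}a_{ij}\sigma_i\sigma_j,\qquad\sum_{i\neq j}|a_{ij}|\leq1 .
\end{equation}
The $a_{ij}$ are given by the same function of $\omega_Q$ in every cell, and vanish if $Q$ holds more than $2n\ell^2$ neurons. For $\Lambda=\Lambda_{k\ell}$, let $O_\Lambda$ be the average of $O_Q$ over the $k^2$ cells of $\Lambda$.

\begin{lemma}\label{l:AW}
There is a constant $\bar O$ such that $\E\max_\tau\bra(O_\Lambda-\bar O)^2\ket^\tau_\Lambda\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
\emph{Extremal values.} Put $S_k=\max_\tau\bra O_\Lambda\ket^\tau_\Lambda$ and $O^+=\inf_k\E S_k$. Divide $\Lambda$ into squares of $k'\times k'$ cells and a negligible remainder. Conditioning on the spins outside each square bounds $S_k$ by an average of translates of $S_{k'}$, up to $O(k'/k)$. By the law of large numbers, ${\rm Prob}[S_k>O^++\delta]\to0$ for every $\delta>0$. Since $|S_k|\leq1$ and $\E S_k\geq O^+$, it follows that $S_k\to O^+$ in mean. In the same way $\min_\tau\bra O_\Lambda\ket^\tau_\Lambda$ converges in mean to a constant $O^-\leq O^+$. The main task is to show that $O^+=O^-$.

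\emph{Wires.} A wire from $i$ to $j$ is a chain of $r-1$ additional neurons in $Q^\circ$, which joins $i$ to $j$ by $r$ single bonds and has no other bonds. We let its pattern vectors follow a walk of $r$ single-component flips from $\bxi_i$ to $\pm\bxi_j$. Summing over the spins of the wire multiplies the Boltzmann weight by a constant and by $e^{\lambda\sigma_i\sigma_j}$, where
\begin{equation}
\tanh\lambda=\pm t^r,\qquad t=\tanh[\beta\phi(p-2)/c]\in(0,1).
\end{equation}
If $r_0\geq p$, either sign can be realized with some $r\in\{r_0,r_0+1\}$. Given $\epsilon\in(0,1)$ we take $r_0$ so large that $\lambda_0\leq|\lambda|\leq\epsilon$ for these wires, where $\tanh\lambda_0=t^{r_0+1}$. The new neurons are placed uniformly among the chains in $Q^\circ$ along whose bonds $w\geq w(0)/2$. For large $r_0$ the volume of this set of chains is bounded below, uniformly in $x_i,x_j$.

A \emph{$\pm$ trial} in a cell selects at most one pair $(i,j)$ and attaches to it a wire of sign $\pm\sgn a_{ij}$. The pair is selected with probability $|a_{ij}|\lambda_0/|\lambda|$, where $\lambda$ is the coupling of that wire. The term which a trial adds to $-\beta H$ has conditional mean $\pm\lambda_0O_Q$ and mean square at most $\lambda_0\epsilon$.

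After a trial, the law of the cell has a bounded density with respect to the law of $\omega_Q$. Indeed, a modified cell holds a bounded number of neurons, and hence a bounded number of wires. Under the original law, its weight relative to that of the same cell without the wire is a product of a bounded number of factors. These are $n2^{-p}$ for each new neuron, $cw/n$ for each new bond and $e^{-cw/n}$ for each new pair, and all are bounded below.

\emph{Three estimates.} Fix $\eta>0$ and put $s=\eta/k$. Mark the cells of $\Lambda$ independently, with $+$ or $-$ with probability $s$ each. Let $\omega'$ be the network after the $+$ trials, and $\omega''$ the network after all trials. If $f$ is the density produced by one $+$ trial, then $\omega'$ has density $\prod_Q[1+s(f(\omega_Q)-1)]$ with respect to $\omega$, because bonds between different cells do not involve $Q^\circ$. The second moment of this density is at most $\exp(\eta^2\|f\|_\infty^2)$, uniformly in $k$. Hence $\min_\tau\bra O_\Lambda\ket^\tau_\Lambda\to O^-$ in mean also for the network $\omega'$.

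Let $F$ be the logarithm of the partition function in $\Lambda$ with the bonds leaving $\Lambda$ deleted, omitting the constant factors of the added wires. Imposing a boundary condition changes $F$ by at most $\beta\sum|J_{ij}|$, summed over the deleted bonds. This sum is the same for all three networks. Since $D=2$, its mean is at most $Ck$, with $C$ independent of $\eta$ and $\epsilon$.

Choose the $\tau$ which maximizes $\bra O_\Lambda\ket^\tau_\Lambda$ in $\omega$, and apply $\log\bra e^V\ket\geq\bra V\ket$ to the terms added by the $+$ trials. This gives
\begin{equation}\label{e:up}
\E[F(\omega')-F(\omega)]\geq\eta\lambda_0k\,[O^++o(1)]-2Ck .
\end{equation}
Next choose the $\tau$ which minimizes $\bra O_\Lambda\ket^\tau_\Lambda$ in $\omega'$. Given the $+$ trials, each other cell is marked $-$ with probability $s/(1-s)$, and only $\eta k$ of the $k^2$ cells are excluded on average. Hence
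\begin{equation}\label{e:down}
\E[F(\omega'')-F(\omega')]\geq-\eta\lambda_0k\,[O^-+o(1)]-2Ck .
\end{equation}
Finally, given $\omega$, the terms $V_Q$ added in the different cells by all trials together are independent. For every spin configuration they have mean zero and mean square at most $2s\lambda_0\epsilon$. Jensen's inequality and $e^x\leq1+x+x^2$ for $|x|\leq1$ give
\begin{equation}\label{e:both}
\E[F(\omega'')-F(\omega)]\leq2\eta\lambda_0\epsilon k .
\end{equation}
Together, \eqref{e:up}--\eqref{e:both} yield $O^+-O^-\leq2\epsilon+4C/(\eta\lambda_0)$. Letting $\eta\to\infty$ and then $\epsilon\to0$ shows that $O^+=O^-$. We call this value $\bar O$.

\emph{Thermal fluctuations.} For two disjoint squares $\Lambda',\Lambda''\subset\Lambda$ of $k'\times k'$ cells, conditioning on the spins outside $\Lambda'$ gives
\[
|\bra(O_{\Lambda'}-\bar O)(O_{\Lambda''}-\bar O)\ket^\tau_\Lambda|\leq2\max_{\tau'}|\bra O_{\Lambda'}\ket^{\tau'}_{\Lambda'}-\bar O| .
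\]
Average over the pairs of squares, and let $k\to\infty$ and then $k'\to\infty$.
\end{proof}

\subsection{Vanishing of the Overlaps}

Let $\bb_Q=(n\ell^2)^{-1}\sum_{x_i\in Q^\circ}\bxi_i\sigma_i$ if $Q$ holds at most $2n\ell^2$ neurons, and $\bb_Q=0$ otherwise. Then $\delta_\ell^2=\E\max_\sigma|\mm_Q-\bb_Q|^2$ tends to zero as $\ell\to\infty$. Apart from a spin-independent term, $\frac14b_Q^\mu b_Q^\nu$ is an observable of the above type. By lemma \ref{l:AW} and the law of large numbers, the matrix
\[
\mathcal C_\Lambda=k^{-2}\sum_{Q\subset\Lambda}\bb_Q\bb_Q^{\rm T}
\]
converges in mean square, uniformly in $\tau$, to a deterministic limit. Permuting the patterns or changing their signs preserves the $J_{ij}$ and the law of the disorder. The limit is therefore a multiple $\gamma_\ell$ of the identity.

Put $\bar m=\limsup_L\E\max_\tau\bra|\mm_{\Lambda_L}|^2\ket^\tau_{\Lambda_L}\leq p$. The squared length of $k^{-2}\sum_Q\bb_Q$ is at most the largest eigenvalue of $\mathcal C_\Lambda$, so
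\[
\sqrt{\bar m}\leq\sqrt{\gamma_\ell}+\delta_\ell .
\]
Taking instead the trace of $\mathcal C_\Lambda$, and conditioning on the spins outside each cell, gives
\[
p\gamma_\ell\leq\E\max_\tau\bra|\bb_Q|^2\ket^\tau_Q .
\]
The upper limit of the right-hand side for $\ell\to\infty$ is $\bar m$. Thus $\bar m\leq\bar m/p$, and so $\bar m=0$.

It remains to treat $p\leq2$. Here $J_{ij}=0$ unless $\bxi_j=\pm\bxi_i$. In the variables $\xi_i^1\sigma_i$ the network splits into $p$ ferromagnets, with mean degree $c/p$ and bond strength $\phi(p)/c$. Take $\tau_i=\xi_i^1$. By the random-cluster representation and its comparison with independent percolation \cite{Gr}, $\bra\xi_i^1\sigma_i\ket$ is at least the probability that $i$ lies in an infinite cluster when each bond of its ferromagnet is kept with probability $\tanh[\beta\phi(p)/c]$. The critical mean degree of such a percolation model tends to $1$ as $n\to\infty$ \cite{Pe}. This completes the proof of theorem \ref{t:plane}.

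\section{Calculation of Local Free Energies}

From here on $\phi(x)=x$, $c=p/\alpha$ and $b=\beta\sqrt\alpha$.

\subsection{Sub-lattice Densities and Local Order Parameters}

Put $u_i(y)=u(y-x_i)$, and call the unit cube centred at $x_i$ the \emph{arbor} of neuron $i$. For one or two configurations we define
\[
\rho(y)=\frac1n\sum_iu_i(y),\qquad
\bM(y)=\frac1n\sum_iu_i(y)\bxi_i\sigma_i,\qquad
R(y)=\frac1n\sum_iu_i(y)\sigma_i^1\sigma_i^2 .
\]
Since $w=u*u$, we can give each bond a location: the bonds of the pair $ij$ form a Poisson process with intensity $\frac cnu_i(y)u_j(y)dy$. Let $c_{ij}(A)$ count those in a region $A$. Five kinds of term, each additive in $A$, will appear in the exponent of the Boltzmann weight:
\begin{gather*}
\sJ_A=\frac\beta c\sum_{i<j}c_{ij}(A)\,\bxi_i\cdot\bxi_j\,\sigma_i\sigma_j,\qquad
\sG_A=\sum_{i<j}g_{ij}(A)\sigma_i\sigma_j,\qquad
\sY_A=\sum_iz_i(A)\sigma_i,\\
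\sQ_A=\frac{\beta n}2\int_A|\bM|^2,\qquad
\sL_A^{\ee}=\beta n\int_A\Big(m\,\ee\cdot\bM-\frac{m^2}2\Big).
\end{gather*}
The $g_{ij}(A)$ and $z_i(A)$ are independent centred Gaussians, also independent for disjoint regions, with variances $\frac{b^2}n\int_Au_iu_j$ and $b^2q\int_Au_i$. The vector $\ee\in\{\pm\ee_1,\dots,\pm\ee_p\}$ may depend on $y$. Note that
\begin{equation}\label{e:lin}
\sQ_A-\sL_A^{\ee}=\frac{\beta n}2\int_A|\bM-m\ee|^2\geq0 .
\end{equation}

We tile space with \emph{boxes} of large side $K$. Two boxes are adjacent if they touch. Constants $C,\kappa>0$ depend only on $D,u,\alpha,T$ and $(m,q)$, while constants $C'$ may also depend on $K$ and $p$. We always take $n$ large at fixed $K$ and $p$, and $o(1)$ refers to this limit.

A box $B$ is \emph{regular} if, for every $\bxi\in\{-1,1\}^p$ and every $1$-Lipschitz $f$ with $|f|\leq1$,
\begin{equation}\label{e:reg}
\Big|\frac{2^p}n\sum_{x_i\in B,\ \bxi_i=\bxi}f(x_i)-\int_Bf\Big|\leq\varepsilon_n .
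\end{equation}
Here $\varepsilon_n\to0$ slowly enough for a box to be regular with probability $1-o(1)$. A box is \emph{clean} if it and all adjacent boxes are regular, and a point is clean if its box is. Within distance $K/2$ of a clean box, for all spin configurations,
\begin{equation}\label{e:clean}
\frac{2^p}n\sum_{i:\,\bxi_i=\bxi}u_i(y)=1+o(1),\qquad|\bM|\leq2,\qquad\bM\mbox{ is $C$-Lipschitz}.
\end{equation}
The last two bounds do not depend on $p$. They follow by projecting on a unit vector $\mathbf a$ and using $2^{-p}\sum_{\bxi}|\mathbf a\cdot\bxi|\leq1$.

For the other boxes crude bounds will do. Let $N_B$ count the neurons in $B$ and the adjacent boxes. Put $X_B=(1+N_B/n)^2$ if $B$ is not clean and $X_B=0$ if it is, and let $X(A)$ be the sum of $X_B$ over the boxes meeting $A$. The integral of $(1+\rho)^2$ over the unclean part of $A$ is at most $C'X(A)$.

\subsection{Replacement of Bonds by Gaussian Interactions}

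In this subsection $\alpha,T>0$ are arbitrary. Positions and patterns are fixed, and $\pi\geq0$ is any non-zero weight on the spin configurations of a sufficiently large finite set of neurons. It will represent the rest of the network, together with any constraints. The following is a local form of the large connectivity interpolation of \cite{GT}.

\begin{lemma}\label{l:univ}
For any bounded region $A$,
\[
\Big|\E\log\sum_\sigma\pi e^{\sJ_A}-\E\log\sum_\sigma\pi e^{\sQ_A+\sG_A}\Big|\leq n\big[Cc^{-1/2}|A|+C'X(A)\big].
\]
\end{lemma}

\begin{proof}
Multiply the intensity of the bonds in $A$ by $s\in[0,1]$, and add $(1-s)\sQ_A+\sqrt{1-s}\,\sG_A$ to the exponent. With $k_{ij}=\beta\bxi_i\cdot\bxi_j/c$ and $\gamma_{ij}=\bra\sigma_i\sigma_j\ket$, the $s$-derivative of $\E\log Z$ is the integral over $A$ of
\[
\frac1{2n}\sum_{i\neq j}u_iu_j\,\E\Big[c\log\bra e^{k_{ij}\sigma_i\sigma_j}\ket-ck_{ij}\gamma_{ij}-\frac{b^2}2(1-\gamma_{ij}^2)\Big]-\frac{\beta p}{2n}\sum_iu_i^2 .
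\]
This is everywhere bounded in modulus by $C'n(1+\rho)^2$. At a clean point, terms with $i=j$ contribute at most $C'$ and can be added or dropped. By Taylor's formula the square bracket equals
\[
\frac{\beta^2}c(1-\gamma_{ij}^2)\sum_{\mu<\nu}\xi_i^\mu\xi_i^\nu\xi_j^\mu\xi_j^\nu+O(c|k_{ij}|^3).
\]
By \eqref{e:clean} we have $n^{-2}\sum_{ij}u_iu_j|\bxi_i\cdot\bxi_j|^3\leq Cp^{3/2}$, so the remainder contributes at most $Cnc^{-1/2}$. For any signs $s_i$, Bessel's inequality on $\{-1,1\}^p$ gives
\[
\sum_{\mu<\nu}\Big(\frac1n\sum_iu_i\xi_i^\mu\xi_i^\nu s_i\Big)^2\leq2 .
\]
Used with $s_i=1$ and with $s_i=\sigma_i^1\sigma_i^2$, this bounds the contribution of the first term by $Cn/c$.
\end{proof}

Gaussian interactions can in turn be exchanged for Gaussian fields. Let $\bra\cdot\ket_s$ refer to the weight $\pi\exp(\sqrt s\,\sG_A+\sqrt{1-s}\,\sY_A)$. Gaussian integration by parts gives Guerra's sum rule \cite{Gu}
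\begin{equation}\label{e:sum}
\E\log\sum_\sigma\pi e^{\sG_A}-\E\log\sum_\sigma\pi e^{\sY_A}
=\frac{b^2n}4\int_A\Big[(\rho-q)^2-\int_0^1\!ds\,\E\bra(R-q)^2\ket_s\Big].
\end{equation}
Dropping the last term gives an upper bound for any $\pi$. For a matching lower bound we need $R\approx q$ deep inside a region, whatever happens outside it.

\subsection{Replica Symmetry Far from an Arbitrary Boundary}

Let $(m,q)$ solve \eqref{e:RS} and let $0<\theta<1$. Consider a finite spin system, with nested sets of sites $I_0\supset I_1\supset\dots\supset I_r$ and weight
\[
\pi(\sigma)\exp\Big[\sum_{i<j}g_{ij}\sigma_i\sigma_j+\sum_{i\in I_0}(h_i+z_i)\sigma_i\Big].
\]
Here $\pi$ does not depend on the spins in $I_0$, and the $g_{ij},z_i$ are independent centred Gaussians with variances $v_{ij},v_i$. We call the system \emph{$\varepsilon$-admissible} if $v_{ij}=0$ whenever $i\in I_{k+1}$ and $j\notin I_k$, and if for all $i\in I_0$
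\[
|h_i|=\beta m,\qquad v_{ij}\leq\varepsilon,\qquad\sum_jv_{ij}\leq\theta,\qquad\Big|v_i+q\sum_jv_{ij}-b^2q\Big|\leq\varepsilon .
\]
A \emph{deviation at depth $k$} is a sum $S=\sum_{i\in I_k}a_i(\sigma_i^1\sigma_i^2-q)$, with $0\leq a_i\leq\varepsilon$ and $\sum_ia_i\leq1$.

\begin{lemma}\label{l:RS}
There is $C=C(\theta)$ with the following property. For every $r$ there is $\varepsilon>0$ such that $\E\bra S^2\ket\leq C\theta^{r/4}$ for all $\varepsilon$-admissible systems and all deviations at depth $r$.
\end{lemma}

\begin{proof}
We first bound the covariances $\bra\sigma_i;\sigma_l\ket$ by freezing one spin and applying the Gaussian Poincar\'e inequality to its couplings, a device also used in \cite{LR}. Fix $l\in I_0$. Let $\chi_i\leq1$ be the maximum of $\E\bra\sigma_i;\sigma_l\ket^2$ over all ways of freezing some spins of $I_0$ at prescribed values. If $i\in I_0\setminus\{l\}$ is not frozen, then
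\[
|\bra\sigma_i;\sigma_l\ket|\leq|\Delta|,\qquad\Delta=\tfrac12\big(\bra\sigma_l\ket_+-\bra\sigma_l\ket_-\big),
\]
where $\pm$ means that also $\sigma_i$ is frozen at $\pm1$. As a function of the row $(g_{ij})_j$, the quantity $\Delta$ is odd, so it has mean zero. Its derivative with respect to $g_{ij}$ is $\frac12(\bra\sigma_j;\sigma_l\ket_++\bra\sigma_j;\sigma_l\ket_-)$. The Poincar\'e inequality thus gives $\chi_i\leq\sum_jv_{ij}\chi_j$. By induction, $\chi_i\leq\theta^k+\varepsilon/(1-\theta)$ for $i\in I_k\setminus\{l\}$. A deviation at depth $k$ therefore obeys
\begin{equation}\label{e:thermal}
\E\bra(S-\bra S\ket)^2\ket\leq2\sum_{il}a_ia_l\,\E|\bra\sigma_i;\sigma_l\ket|\leq2\theta^{k/2}+C\sqrt\varepsilon .
\end{equation}

Next let $d_k$ be the limit for $\varepsilon\to0$ of the supremum of $\E\bra S^2\ket$, taken over $\varepsilon$-admissible systems and deviations at depth $k$. Then $d_{k+1}\leq d_k\leq4$. For $S$ at depth $k+1$ write $\E\bra S^2\ket=\sum_ia_i\E\bra f_i\ket$, with $f_i=(\sigma_i^1\sigma_i^2-q)S$. We use the cavity interpolation of \cite[section 1.6]{Ta}: replace $v_{ij}$ by $sv_{ij}$ for all $j$, and $v_i$ by $v_i+(1-s)q\sum_jv_{ij}$. These systems are $2\varepsilon$-admissible. At $s=0$ spin $i$ is decoupled, and \eqref{e:RS} gives $\E\bra f_i\ket_0=O(\varepsilon)$. Integration by parts gives
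\[
\frac d{ds}\E\bra f_i\ket_s=\E\bra f_i\,[\sigma_i^1\sigma_i^2S'_{12}-2\sigma_i^1\sigma_i^3S'_{13}-2\sigma_i^2\sigma_i^3S'_{23}+3\sigma_i^3\sigma_i^4S'_{34}]\ket_s ,
\]
where $S'_{ab}=\sum_jv_{ij}(\sigma_j^a\sigma_j^b-q)$. This is $\theta$ times a deviation at depth $k$, with $\varepsilon/\theta$ in place of $\varepsilon$. By \eqref{e:thermal} we can replace $S$ and the $S'_{ab}$ by their thermal averages, with an error of at most $C(\theta^{k/4}+\varepsilon^{1/4})$. What is left is
\[
\E\big[\bra S\ket_s\bra S'_{12}\ket_s\,(1-4\bra\sigma_i\ket_s^2+3\bra\sigma_i\ket_s^4)\big].
\]
The last factor lies in $[-\frac13,1]$. By the Cauchy--Schwarz inequality $d_{k+1}\leq\theta d_k+C\theta^{k/4}$, and hence $d_r\leq C\theta^{r/4}$.
\end{proof}

\subsection{The RS Potential}\label{s:pot}

Let $\sqrt\alpha<T<1$, so that $b<1<\beta$. For given $q$ define
\[
\psi(a)=\int\!Dz\,\log2\cosh(\beta a+bz\sqrt q),\qquad\Psi(\bM)=2^{-p}\sum_{\bxi}\psi(\bxi\cdot\bM).
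\]
The function $\tanh''$ is odd and negative on $(0,\infty)$, and Gaussian convolution preserves these properties. So $\psi'$ is odd, bounded, and strictly concave on $(0,\infty)$. It follows that $\frac\beta2a^2-\psi(a)$ has a unique minimizer $m(q)\geq0$, which is continuous in $q$, and no other positive stationary point. With $m=m(q)$, the right-hand side of the second equation in \eqref{e:RS} is positive at $q=0$ and less than $1$ at $q=1$. Hence \eqref{e:RS} has a solution with $q>0$. It has $m>0$, since $m=0$ would give $q\leq b^2q$.

Fix a solution with $m>0$, and put
\[
W(\bM)=\frac\beta2(|\bM|^2-m^2)-\Psi(\bM)+\psi(m),\qquad d(\bM)=\min_{\ee}|\bM-m\ee| .
\]

\begin{lemma}\label{l:pot}
$W(\bM)\geq\kappa\,d(\bM)^2$, with $\kappa$ independent of $p$.
\end{lemma}

\begin{proof}
The even function $V(a)=\frac\beta2(a^2-m^2)-\psi(a)+\psi(m)$ is positive except at $\pm m$. It has $V''(m)>0$, by the strict concavity of $\psi'$, and it grows quadratically. Hence $V(a)\geq\kappa(|a|-m)^2$. Now $W(\bM)$ is the average of $V(\bxi\cdot\bM)$ over $\bxi$. Let $f(\bxi)=\sgn(\bxi\cdot\bM)$, with ties broken so that $f$ is odd. In the $L^2$ norm of the uniform measure we find $\|f-\bxi\cdot\bM/m\|^2\leq CW$. The theorem of Friedgut, Kalai and Naor \cite{FKN} states that an odd $\pm1$-valued function within distance $\delta$ of a linear function is within distance $C_0\delta$ of some $\pm\xi^\mu$, with $C_0$ an absolute constant. Thus $|\bM/m-\ee|^2=\|\bxi\cdot(\bM/m-\ee)\|^2\leq CW$ for some $\ee$.
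\end{proof}

\section{Analysis of the Recall Phase}

\subsection{Contours}

We turn to theorem \ref{t:space}. By symmetry we may take $\mu=1$. Let $\Lambda$ be a cube made of boxes, and let $\Sigma$ be the shell of thickness $3K$ around it. We use an auxiliary system, on the neurons whose arbors meet $\Lambda\cup\Sigma$, with partition function
\begin{equation}\label{e:aux}
Z=\sum_\sigma\exp\big[\sJ_\Lambda+\sL_\Sigma^{\ee_1}+\sY_\Sigma\big].
\end{equation}
Neurons at distance more than $1$ from the complement of $\Lambda$ have exactly their true interactions.

Let $B^+$ be the $K/4$-neighbourhood of a box $B$. In a given configuration, $B$ \emph{fits} $\ee$ if
\[
\int_{B^+}\min(1,|\bM-m\ee|)\leq K^{D-1/2}.
\]
A box in $\Lambda$ receives the label $\ee$ if it fits $\ee$. A box outside $\Lambda$ which touches $\Lambda$ receives the label $\ee_1$ if it fits $\ee_1$. All boxes further out receive the label $\ee_1$. Boxes without a label are \emph{bad}. The sets $B^+$ of adjacent boxes share a volume of at least $(K/2)^D$. For large $K$, labels are therefore unique, and adjacent labelled boxes have the same label. Put
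\[
W_y(\bM)=W(\bM)+\frac\beta2|\bM-m\ee_1|^2\,\mathbf 1[y\notin\Lambda],\qquad\zeta=D-\frac32+\frac1{2D}.
\]

\begin{lemma}\label{l:iso}
If $B$ is clean and bad, then $\int_{B^+}W_y(\bM(y))\,dy\geq\kappa K^\zeta$.
\end{lemma}

\begin{proof}
If $B$ lies outside $\Lambda$ and fits some $\ee\neq\ee_1$, the second term of $W_y$ alone gives $\kappa K^D$. Otherwise $B$ fits no $\ee$. Let $E=\int_{B^+}d(\bM)^2$. Let $f_{\ee}(y)$ equal $1$ for $|\bM-m\ee|\leq m/4$ and $0$ for $|\bM-m\ee|\geq m/2$, with linear interpolation in between. These functions have disjoint supports, and vary only where $d(\bM)\geq m/4$. Since $\bM$ is $C$-Lipschitz, $\sum_{\ee}\int_{B^+}|\nabla f_{\ee}|\leq CE$. Except for at most one of them, say $f_{\ee_0}$, each vanishes on at least half of $B^+$. The Sobolev--Poincar\'e inequality then gives
\[
\sum_{\ee\neq\ee_0}|\{f_{\ee}=1\}\cap B^+|\leq C\sum_{\ee}\Big(\int_{B^+}|\nabla f_{\ee}|\Big)^{D/(D-1)}\leq CE^{D/(D-1)} .
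\]
Split $B^+$ into the sets $\{f_{\ee}=1\}$ and the set $\{d(\bM)>m/4\}$. Since $B$ does not fit $\ee_0$,
\[
K^{D-1/2}\leq C\big(K^{D/2}E^{1/2}+E+E^{D/(D-1)}\big).
\]
Hence $E\geq\kappa K^\zeta$, and lemma \ref{l:pot} concludes the proof.
\end{proof}

We need one topological fact \cite{Ti}. If a finite or cofinite set of boxes is connected, then in each component of its complement the boxes adjacent to the set form a connected set. Suppose that a given box $B_0\subset\Lambda$ does not have the label $\ee_1$. It then lies in a hole of the infinite cluster of labelled boxes. The boxes of this hole which are adjacent to that cluster are bad and connected. Let $\Gamma$ be the cluster of bad boxes containing them, and $|\Gamma|$ its number of boxes. It contains or encloses $B_0$, so it comes within $|\Gamma|$ steps of $B_0$. In each component of the complement of $\Gamma$, the boxes adjacent to $\Gamma$ share one label. We call this label $\ee(y)$ at all points $y$ of the component. It equals $\ee_1$ on the infinite component, which contains $\Sigma\setminus\Gamma$.

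Let $\Gamma_t$ be the $t$-neighbourhood of $\Gamma$ in $\mathbb R^D$, and put $r=\lceil\log^2K\rceil$ and $A=\Gamma_{t+r+3}$. For $K/4\leq t\leq K/2$, the collar $A\setminus\Gamma_t$ lies in the labelled boxes adjacent to $\Gamma$. Averaging over the integers $t$ in this interval shows that for one of them
\begin{equation}\label{e:collar}
\int_{(A\setminus\Gamma_t)\cap\Lambda}\min(1,|\bM-m\ee(y)|)\leq CrK^{D-3/2}|\Gamma| .
\end{equation}
By lemma \ref{l:iso}, and since each point lies in at most $2^D$ sets $B^+$, also
\begin{equation}\label{e:gain}
\int_{\Gamma_t}W_y(\bM)\geq\mathcal E,\qquad\mathcal E=\kappa K^\zeta\big(|\Gamma|-X(A)\big).
\end{equation}
A triple $(\Gamma,\ee(\cdot),t)$ with the above geometric properties will be called a \emph{contour around $B_0$}. There are at most $C'^{\,L}$ of these with $|\Gamma|=L$. For each contour let $\Omega$ be the set of configurations obeying \eqref{e:collar} and \eqref{e:gain}, and let $Z(\Omega)$ be the corresponding part of \eqref{e:aux}. The set $\Omega$ depends only on positions and patterns.

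\subsection{Free Energy Cost of a Contour}

For each $\ee$ fix a signed permutation matrix $P_{\ee}$ with $P_{\ee}\ee=\ee_1$, taking $P_{\ee_1}$ to be the identity. Given a contour, define new patterns by $\bxi_i'=P_{\ee(x_i)}\bxi_i$ outside $\Gamma$ and $\bxi_i'=\bxi_i$ in $\Gamma$. Primes on $Z$, $\sJ$, $\sQ$ and $\sL$ will indicate that these patterns are used. The transformation permutes the sub-lattices of each box, so the same boxes are clean for both sets of patterns. The terms of \eqref{e:aux} located outside $A$ are unchanged. Indeed, a bond located there joins two neurons in the same component, and the fields there act only on the infinite component.

Let $\E_A$ be the average over the bonds and Gaussian variables located in $A$, with all other disorder fixed.

\begin{lemma}\label{l:cost}
If $K$ is large, $c\geq K^{2D}$ and $n$ is large, then for every contour with $\Omega\neq\emptyset$
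\[
\E_A\log Z(\Omega)\leq\E_A\log Z'-n\big[\kappa K^\zeta|\Gamma|-C'X(A)\big].
\]
\end{lemma}

\begin{proof}
We bound the left-hand side by a succession of modified systems. Errors are quoted per unit of $n|\Gamma|$, and each step may incur a further error $C'nX(A)$. Put $U=\Gamma_{t+1}\cap\Lambda$.

\emph{(i) Gaussian interactions.} By lemma \ref{l:univ}, we replace $\sJ_{A\cap\Lambda}$ by $\sQ_{A\cap\Lambda}+\sG_{A\cap\Lambda}$. The error is $Cc^{-1/2}K^D\leq C$.

\emph{(ii) Removal of the constraints.} By \eqref{e:lin}, \eqref{e:clean} and \eqref{e:collar}, we can replace $\sQ$ by $\sL^{\ee(\cdot)}$ on $(A\setminus\Gamma_t)\cap\Lambda$, with error $CrK^{D-3/2}$. By \eqref{e:lin} and \eqref{e:gain}, on $\Omega$ we have
\[
\sQ_{\Gamma_t\cap\Lambda}+\sL^{\ee_1}_{\Gamma_t\cap\Sigma}\leq\sQ_{\Gamma_t}+n\int_{\Gamma_t}W(\bM)-n\mathcal E .
\]
We substitute the right-hand side, set aside the term $-n\mathcal E$, and sum over all configurations.

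\emph{(iii) Gaussian fields.} By \eqref{e:sum}, we can replace $\sG_U$ by $\sY_U$ if we add the constant $\Delta_U=\frac14b^2n\int_U(\rho-q)^2$. This constant is large, and will be recovered in step (v).

\emph{(iv) Removal of the wall.} Let $I$ be the set of neurons whose arbors meet $\Gamma_t$. Their arbors lie in $\Gamma_{t+1}$. So they no longer interact with any other neuron, and each feels a Gaussian field $z_i$ of variance $b^2q$. Apart from the constant $-\frac12\beta nm^2|A|$, their contribution to the logarithm of the partition function is
\[
\Xi=\log\sum_{\sigma_I}\exp\Big\{n\!\int_{\Gamma_t}\![\beta|\bM|^2-\Psi(\bM)+\psi(m)]+\sum_{i\in I}\sigma_i\Big[z_i+\beta m\!\int_{A\setminus\Gamma_t}\!u_i\,\bxi_i\cdot\ee(y)\Big]\Big\}.
\]
We claim that $\E_A\Xi\leq|I|\psi(m)$, with error at most $1$.

By \eqref{e:clean}, for each $\delta>0$ there is a set $\mathcal N$ of realizable profiles on $\Gamma_t$ with the following two properties. First, every profile $\bM$ is within $\delta$ of some $\tilde\bM\in\mathcal N$ at the clean points and equal to it at the others. Second, $\log|\mathcal N|\leq C'(\delta)|\Gamma|+nX(A)$; the last term comes from listing all spins near unclean boxes. Replacing $\beta|\bM|^2-\Psi(\bM)$ by $\beta\bM\cdot\tilde\bM-\Psi(\tilde\bM)$ causes an error $C'\delta$. Extend $\tilde\bM$ by $m\ee(y)$ outside $\Gamma_t$. Summing over the spins then bounds $\Xi$ by $\log|\mathcal N|$ plus the maximum over $\mathcal N$ of
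\[
\sum_{i\in I}\log2\cosh\Big(z_i+\beta\!\int\!u_i\,\bxi_i\cdot\tilde\bM\Big)-n\int_{\Gamma_t}[\Psi(\tilde\bM)-\psi(m)] .
\]
Since $\psi$ is even and convex and $\int u_i=1$, the mean of this expression is at most
\[
|I|\psi(m)+\int_{\Gamma_t}\Big\{\sum_iu_i[\psi(\bxi_i\cdot\tilde\bM)-\psi(m)]-n[\Psi(\tilde\bM)-\psi(m)]\Big\}.
\]
The integrand is $n\,o(1)$ at clean points and at most $C'n(1+\rho)^2$ elsewhere. By Gaussian concentration, the mean of the maximum exceeds the maximum of the means by at most
\[
(2|I|\log|\mathcal N|)^{1/2}\leq\delta|I|+\delta^{-1}\log|\mathcal N| .
\]
Since $|I|\leq C'n(|\Gamma|+X(A))$, the claim follows on taking $\delta$ small and then $n$ large.

Now $|I|\psi(m)$ is exactly the mean contribution of the neurons in $I$ when each feels the field $z_i+\beta m\xi_i'^1$. For a neuron not in $I$ we have $\bxi_i\cdot\ee(y)=\xi_i'^1$ throughout its arbor. We may therefore replace all the non-Gaussian terms located in $A$ by $\sL_A'^{\,\ee_1}$.

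\emph{(v) Return to Gaussian interactions.} We apply \eqref{e:sum} on $U$ in the opposite direction. Along the interpolation, a neuron whose arbor lies in $A$ has $h_i=\beta m\xi_i'^1$ and variances
\[
v_{ij}=\frac{b^2}n\int s(y)u_iu_j,\qquad v_i=b^2q\int(1-s(y))u_i,
\]
for some function $0\leq s(y)\leq1$. For a clean $y_0\in U$, let $I_k$ consist of the neurons within distance $r+1-k$ of $y_0$. The arbors of $I_0$ lie in $A$, and by \eqref{e:clean} we have $\sum_jv_{ij}=b^2\int s\,u_i+o(1)$ there. Conditionally on the fields outside $I_0$, the system is thus $o(1)$-admissible with $\theta=(1+b^2)/2$. Lemma \ref{l:RS}, with $a_i=u_i(y_0)/n\rho(y_0)$, gives $\E_A\bra(R(y_0)-q)^2\ket_s\leq C\theta^{r/4}+o(1)$. Replacing $\sY_U$ by $\sG_U$ therefore cancels the constant $\Delta_U$, with error $CK^D\theta^{r/4}+o(1)\leq C$.

\emph{(vi) Return to bonds.} By \eqref{e:lin}, $\sL_{A\cap\Lambda}'^{\,\ee_1}\leq\sQ'_{A\cap\Lambda}$. Lemma \ref{l:univ} then restores $\sJ'_{A\cap\Lambda}$, with error $C$. The resulting partition function is $Z'$.

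The errors add up to at most $CrK^{D-3/2}$. For large $K$ this is less than half the coefficient $\kappa K^\zeta$ in $\mathcal E$.
\end{proof}

\subsection{Summation over Contours}

It remains to compare $Z'$ with $Z$. The following lemma, proved in the appendix, is the only place where $D\geq3$ is needed.

\begin{lemma}\label{l:DZ}
Let $\delta>0$. With probability $1-o(1)$, uniformly in $\Lambda$ and $B_0$, every contour around $B_0$ satisfies $X(A)\leq\delta|\Gamma|$ and $\log Z'-\log Z\leq n|\Gamma|$.
\end{lemma}

Suppose that $X(A)\leq|\Gamma|$. The mean number of bonds in $A$ and the sum of the variances of the fields in $A$ are then at most $C'n|\Gamma|$. One bond changes $\log Z(\Omega)$ or $\log Z'$ by at most $\beta\alpha$. By the standard concentration inequalities for Poisson and Gaussian variables, both logarithms lie within $n|\Gamma|$ of their $\E_A$-averages, except with probability $Ce^{-n|\Gamma|/C'}$. The sum of these probabilities over all contours is $o(1)$.

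Take $\kappa K^\zeta\geq5$ in lemma \ref{l:cost}, and $\delta$ small in lemma \ref{l:DZ}. With probability $1-o(1)$, all contours around $B_0$ then obey
\[
Z(\Omega)/Z\leq e^{-n|\Gamma|}.
\]
Summing over contours, we conclude that $B_0$ fits $\ee_1$ with disorder-averaged Gibbs probability $1-o(1)$, uniformly in $\Lambda$ and $B_0\subset\Lambda$. We have $|\bM-m\ee_1|\leq3$ in a clean box, and $|\bM|\leq\sqrt p\,\rho$ always. Hence
\[
\E\Big\bra K^{-D}\!\int_{B_0}|\bM-m\ee_1|\Big\ket\leq3K^{-1/2}+o(1).
\]
Choose $K$, then $p\geq\alpha K^{2D}$, and then $n$, so that the right-hand side is at most $\epsilon$. Let $\Lambda$ contain the $2$-neighbourhood of $\Lambda_L$. The vectors $\mm_{\Lambda_L}$ and $L^{-D}\int_{\Lambda_L}\bM$ differ only by boundary terms, so $\E\bra|\mm_{\Lambda_L}-m\ee_1|\ket\leq\epsilon+O(1/L)$ in the system \eqref{e:aux}. The restriction of this system to $\Lambda_L$ is a mixture of the measures $\bra\cdot\ket^\tau_{\Lambda_L}$, and the best $\tau$ does at least as well as the mixture. This proves theorem \ref{t:space}.

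\subsection{Networks beyond Saturation}

For theorem \ref{t:over} we use the second moment method for spiked matrices, as in \cite{PWBM}. We may assume $c\geq1$. Let $\Lambda=\Lambda_K$ be a single box. Conditioning on the spins outside each box shows that $\mathfrak m\leq\E\max_\tau\bra m^1_\Lambda\ket^\tau_\Lambda$.

For $0\leq h\leq1$ let $F(h)=\log\sum_\sigma\exp(\sJ_\Lambda+h\sum_i\xi_i^1\sigma_i)$, on the $N$ neurons whose arbors meet $\Lambda$. Uniformly in $\tau$, this differs from the corresponding quantity with boundary condition $\tau$ by a surface term of mean at most $CcnK^{D-1}$. Let $\tilde F$ be defined like $F$, with $\sQ_\Lambda+\sG_\Lambda$ in place of $\sJ_\Lambda$. Convexity in $h$ and lemma \ref{l:univ} give
\begin{equation}\label{e:conv}
h\,\mathfrak m\leq\frac{\E[\tilde F(h)-\tilde F(0)]}{nK^D}+Cc^{-1/2}+\frac{Cc}K+o(1).
\end{equation}

In $\tilde F$ the couplings are Gaussian, with mean $\beta w_{ij}\,\bxi_i\cdot\bxi_j$ and variance $\beta^2\alpha w_{ij}$, where $w_{ij}=n^{-1}\int_\Lambda u_iu_j$. We may assume $\max_\Lambda\rho\leq\sqrt\alpha$, since this fails with probability $o(1)$ and $\tilde F(h)-\tilde F(0)\leq hN$ always. The matrix $(w_{ij})$ is then positive semi-definite, with norm at most $\sqrt\alpha$ and trace at most $CK^D$.

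Add independent standard Gaussian noise to the fields, so that they become $h_i=h\xi_i^1+h^{2/3}z_i$. By convexity $\E[\tilde F(h)-\tilde F(0)]\leq\E\Delta$, where $\Delta=\log\bra\exp\sum_ih_i\sigma_i\ket$ and the Gibbs average is taken at zero field. Condition on the positions and on patterns $2,\dots,p$. Let $P$ be the joint law of the couplings and fields, and $P_0$ their law when the terms containing $\xi^1$ are deleted. Then $\E_0e^\Delta=\exp(\frac12Nh^{4/3})$. With uniform signs $s_i$, and a centred Gaussian vector $(y_i)$ of covariance $w_{ij}/\alpha$,
\[
\E_0\Big(\frac{dP}{dP_0}\Big)^2=\E\,e^{\frac1\alpha\sum_{i<j}w_{ij}s_is_j+h^{2/3}\sum_is_i}
\leq\E\,e^{\frac12\sum_i(y_i+h^{2/3})^2}\leq e^{C(K^D+Nh^{4/3})}.
\]
The first inequality uses $\cosh x\leq e^{x^2/2}$. The second holds because the covariance has norm at most $\alpha^{-1/2}<1$. The entropy inequality now gives
\[
\E_P\Delta\leq\log\E_0e^\Delta+\log\E_0(dP/dP_0)^2\leq C(K^D+Nh^{4/3}).
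\]
Insert this in \eqref{e:conv}, and let $n\to\infty$ and then $K\to\infty$. We obtain $\limsup_n\mathfrak m\leq C(h^{1/3}+c^{-1/2}/h)$. The choice $h=c^{-3/8}$ proves theorem \ref{t:over}.

\section{Discussion}

We have asked whether the recall phase of finite connectivity attractor networks survives when the random graph is embedded in space. For Hebbian synapses and $D\geq3$ it does, at large finite connectivity and range, throughout the region $\sqrt\alpha<T<1$, with the overlap predicted by mean-field theory. Since this region reaches $\alpha=1$, locality costs nothing in asymptotic capacity. For $D=2$ and $p\geq3$, the transitions to recall found in \cite{WC} have no counterpart at any finite range and positive temperature. The step from two patterns to three is where frustration appears. From then on, any two neurons of a cell can be joined by arbitrarily weak wires of either sign, and the fluctuations in the number of such wires outweigh any boundary cue.

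These are statements about equilibrium in the thermodynamic limit. Theorem \ref{t:plane} does not exclude recall in a planar patch of limited size, or over limited times. Its proof uses $T>0$ and the freedom to insert neurons, so zero temperature and regular lattices remain open. Theorem \ref{t:over} gives a small overlap beyond saturation, rather than exactly zero. We have also not estimated how large $c$ and $n$ must be in theorem \ref{t:space}.

The natural next step is recall for $T\leq\sqrt\alpha$. In the Sherrington--Kirkpatrick model with ferromagnetic bias, the corresponding phase boundary is now known to be vertical \cite{Pei}. One therefore expects recall for all $\alpha<1$ and $T<1$ in $D\geq3$. A proof along the present lines would need a version of lemma \ref{l:RS} that allows for broken replica symmetry.

\appendix
\section{Fluctuations of the Free Energy}

Here we prove lemma \ref{l:DZ}. We identify the boxes with $\mathbb Z^D$, and $B_0$ with the origin.

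\emph{Atypical boxes.} Let $d_i=\sum_jc_{ij}$ and $Y_B=X_B+n^{-2}\sum_{x_i\in B}(1+d_i)^2$. These variables are stationary and have a finite range of dependence. Their $L^{2D}$ norm is $o(1)$, because a box is clean with probability $1-o(1)$, while all moments of $N_B/n$ and of $n^{-1}\sum_{x_i\in B}(1+d_i)^2$ stay bounded.

We use the theorem on greedy lattice animals \cite{CGGK}. For independent, identically distributed non-negative weights with a finite moment of some order above $D$, the supremum of the average weight over finite connected sets containing the origin is almost surely finite. Split $\mathbb Z^D$ into finitely many classes, within each of which the $Y_B$ are independent. By Markov's inequality, $Y_B$ is stochastically dominated by $\|Y_B\|_{2D}$ times a variable with tail $\min(1,y^{-2D})$. So for every $\delta>0$, with probability $1-o(1)$,
\begin{equation}\label{e:animal}
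\sum_{B\in\mathcal S}Y_B\leq\delta|\mathcal S|\qquad\mbox{for all finite connected }\mathcal S\ni0 .
\end{equation}
The boxes meeting $A$ lie in such a set of size at most $C|\Gamma|$. This proves the first assertion.

\emph{Transformed patterns.} The rest follows the method of \cite{DZ,FFS}. For a function $f:\mathbb Z^D\to\{\pm\ee_\mu\}$, let $\Phi(f)$ be $\log Z$ computed with the patterns $P_{f(B)}\bxi_i$ in box $B$. Condition on the positions, bonds and Gaussian fields, and assume that the degree part of \eqref{e:animal} holds. The patterns are still independent and uniform, and changing $\bxi_i$ changes $\Phi$ by at most $C(1+d_i)$. Suppose that $f$ and $f'$ agree outside a connected set $\mathcal S\ni0$. Given the patterns outside $\mathcal S$, the variables $\Phi(f)$ and $\Phi(f')$ have the same mean. The bounded differences inequality gives
\begin{equation}\label{e:mcd}
{\rm Prob}\big[|\Phi(f)-\Phi(f')|>nx\big]\leq2\exp\big[-x^2/(C\delta|\mathcal S|)\big].
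\end{equation}

\emph{Coarse-graining.} A contour with $|\Gamma|=L$ defines a function $f$, equal to $\ee(\cdot)$ outside $\Gamma$ and to $\ee_1$ on $\Gamma$. It has $\Phi(f)=\log Z'$. It takes different values on at most $2DL$ nearest-neighbour pairs, each of which meets $\Gamma$. On each dyadic cube of side $2^k$, let $f_k$ be the most frequent value of $f$, with ties broken by a fixed order. Thus $f_0=f$.

Call two cubes with a common face a \emph{jump} if $f_k$ differs on them. Two different values of $f$ then each occupy a fraction at least $1/(4p)$ of their union. By the isoperimetric inequality, this union contains at least $2^{k(D-1)}/C'$ of the above pairs. The number of jumps is therefore at most
\[
j_k=C'L\,2^{-k(D-1)},
\]
and $f_k\equiv\ee_1$ as soon as $j_k<1$.

The functions $f_k$ and $f_{k+1}$ can differ only in cubes of side $2^{k+1}$ which contain a jump of $f_k$. These cubes meet $\Gamma$. Hence $f_k$ and $f_{k+1}$ agree outside a connected set $\mathcal S\ni0$ of size at most $C'2^kL$.

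The function $f_k$ is determined by the positions of its jumps and the values on both sides of each. For each jump choose a site of $\Gamma$ in one of its two cubes. List these sites in the order of a walk of at most $3L$ steps which starts at the origin and covers $\Gamma$. Counting the possible increments of this list shows that, for $j_k\geq1$, the number of possible pairs $(f_k,f_{k+1})$ is at most
\[
[C'(1+L/j_k)]^{Cj_k}\leq\exp\big[C'(k+1)L\,2^{-k(D-1)}\big].
\]

\emph{Summation.} Apply \eqref{e:mcd} to each such pair, with $x=L/[2(k+1)^2]$. These values of $x$ sum to less than $L$. The probability that $\log Z'-\log Z>n|\Gamma|$ for some contour is thus at most
\[
\sum_{L\geq1}\ \sum_{k:\,j_k\geq1}2\exp\Big[C'(k+1)L\,2^{-k(D-1)}-\frac{L}{C'\delta\,2^k(k+1)^4}\Big].
\]
For $D\geq3$ and small $\delta$, the second term in the exponent is at least twice the first. Also $j_k\geq1$ implies $2^k\leq(C'L)^{1/2}$. The exponent is therefore at most $-L^{1/4}/(C'\delta)$, and the sum tends to zero with $\delta$. Since \eqref{e:animal} holds with probability $1-o(1)$ for every $\delta>0$, lemma \ref{l:DZ} follows.

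\end{document}
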